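# Optimal Algorithms for Nash Equilibrium Selection in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural refinement of equilibrium computation is equilibrium selection. A designer with first-order access to an $n$-player monotone game seeks an approximate Nash equilibrium whose convex cost is nearly as small as that of the best exact equilibrium. Without error-bound assumptions, the known methods need $O(\epsilon^{-4})$ stochastic gradients, or $O(\epsilon^{-2})$ exact gradients of a smooth game. Each bound is the square of the cost of finding an arbitrary equilibrium, and it has been open whether this loss can be avoided. We settle the question when accuracy is measured by the players' total incentive to deviate. A first-order algorithm needs only $\tilde O(n^2\epsilon^{-2})$ stochastic gradients, or $\tilde O(n\epsilon^{-1})$ rounds of exact gradients, in any dimension. We also prove matching lower bounds. With $\kappa=\min(n,1/\epsilon)$, the two complexities are $\tilde\Theta(\kappa^2\epsilon^{-2})$ and $\tilde\Theta(\kappa\epsilon^{-1})$. The algorithm gives each player logarithmically many copies, ties them to the output by prices of geometrically decreasing size, and runs a standard no-regret method on the enlarged problem.

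## 1 Introduction

Monotone games are a basic model for multi-agent learning with continuous actions. Each player $i\in[n]$ chooses an action $x_i$ from a compact convex set $\mathcal X_i$ and suffers a loss $\ell_i(x_i,x_{-i})$ that is convex in $x_i$. The game is *monotone* if the operator $F(x)\equiv(\nabla_{x_i}\ell_i(x))_{i\in[n]}$ satisfies $\langle F(x)-F(y),x-y\rangle\ge0$ on $\mathcal X\equiv\prod_i\mathcal X_i$. The quality of an action profile is measured by its *Nash gap*, also called its exploitability (Nikaidô and Isoda, 1955):

$$\mathrm{NG}(x)\equiv\sum_{i=1}^n\Big(\ell_i(x)-\min_{b_i\in\mathcal X_i}\ell_i(b_i,x_{-i})\Big).\tag{1}$$

If $\mathrm{NG}(x)\le\epsilon$, then no player can gain more than $\epsilon$ by deviating.

The set $\mathcal X^\star$ of exact equilibria is often large, and its members need not be equally desirable. In this paper, a designer ranks them by a convex cost $f$. The second metric of interest is therefore the *selection error*

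$$\mathrm{Err}(x)\equiv f(x)-\min_{x^\star\in\mathcal X^\star}f(x^\star).\tag{2}$$

We write $H(x)$ for a subgradient of $f$ at $x$. We also allow $H$ to be an arbitrary monotone operator, which models a second game played over $\mathcal X^\star$. In that case $\mathrm{Err}(x)\equiv\sup_{x^\star\in\mathcal X^\star}\langle H(x^\star),x-x^\star\rangle$.

An *$(\epsilon,\delta)$-solution* is a point $x\in\mathcal X$ with $\mathrm{NG}(x)\le\epsilon$ and $\mathrm{Err}(x)\le\delta$. We call the task of finding one from evaluations of $F$ and $H$ the Nash Equilibrium Selection (NES) problem. Examples include finding the most efficient equilibrium of a Cournot market or a routing game, and finding the equilibrium of a zero-sum polymatrix game that is closest to a reference policy.

### 1.1 Related Work

**Finding an equilibrium:** Equilibria of a monotone game are the solutions of a monotone variational inequality (VI). The extragradient method and its stochastic version solve such a VI with $O(\epsilon^{-1})$ evaluations of a Lipschitz operator, or $O(\epsilon^{-2})$ noisy evaluations (Korpelevich, 1976; Nemirovski, 2004; Juditsky et al., 2011). Both rates are optimal (Nemirovski and Yudin, 1983; Ouyang and Xu, 2021).

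**Equilibrium selection: (A) One player:** For $n=1$, NES is simple bilevel optimization. Zhang et al. (2024) obtained near-optimal rates with exact oracles by bisecting on function values. They also showed that zero-respecting first-order methods cannot control $|\mathrm{Err}|$, which explains the one-sided requirement on the error. Their approach describes $\mathcal X^\star$ by a convex constraint that can be evaluated. In a general monotone game, the Nash gap is not convex.

**(B) Monotone games:** The standard approach is Tikhonov regularization, which solves the VI for $F+\tau H$ with a small or vanishing weight $\tau$. Kaushik and Yousefian (2021) obtained the complexity $O(\epsilon^{-4})$ for $\delta=\epsilon$. Jalilzadeh et al. (2024) and Khalafi and Boob (2025) proved the same bound with stochastic oracles. For exact Lipschitz operators, Samadi and Yousefian (2025) obtained $O(\epsilon^{-2})$, and Dvurechensky et al. (2025) extended this rate to composite problems on unbounded domains.

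Further developments include variance reduction for finite sums (Dvurechensky et al., 2026) and diagonal schemes (arXiv:2612.45819). Faster rates have been reported when $\mathcal X^\star$ is weakly sharp or $H$ is strongly monotone. We assume neither.

**Accuracy measures:** The papers in (B) state their results for the dual gap

$$\mathrm{DG}(x)\equiv\max_{y\in\mathcal X}\langle F(y),x-y\rangle.$$

A dual gap of $\gamma$ gives a Nash gap of $O(n\gamma\log(1/\gamma))$, by the integration argument of Section 2.3.3, and the two gaps coincide in bilinear zero-sum games. Those results therefore give the same exponents for the Nash gap.

For one player and for two-player zero-sum games, $\mathrm{DG}\le\mathrm{NG}$, so our bounds also hold for the dual gap. In general-sum games the dual gap can be the larger one, and our improvement concerns the Nash gap only.

| Reference | Oracle | Complexity | Measure |
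|---|---|---|---|
| Kaushik and Yousefian (2021) | exact | $O(\epsilon^{-4})$ | DG |
| Jalilzadeh et al. (2024); Khalafi and Boob (2025) | stochastic | $O(\epsilon^{-4})$ | DG |
| Samadi and Yousefian (2025); Dvurechensky et al. (2025) | exact, Lipschitz | $O(\epsilon^{-2})$ | DG |
| **This paper** | stochastic | $\tilde O(n^2\epsilon^{-2})$ | NG |
| **This paper** | exact, Lipschitz | $\tilde O(n\epsilon^{-1})$ rounds of $\tilde O(n)$ calls | NG |
| **This paper** | stochastic, Lipschitz | $\Omega(\kappa^2\epsilon^{-2})$ | NG |
| **This paper** | exact, Lipschitz | $\Omega(\kappa\epsilon^{-1})$ rounds | NG |

*Table 1: Results on equilibrium selection with $\delta=\epsilon$ and $\kappa=\min(n,1/\epsilon)$. A round is a batch of simultaneous oracle calls. The last row concerns deterministic algorithms.*

### 1.2 Our Contributions

1. We solve NES with $\tilde O(n^2\epsilon^{-2}+\delta^{-2})$ stochastic oracle calls, assuming only bounded second moments (Theorem 1). To our knowledge, this is the first improvement on the exponent $4$ for general monotone games.
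2. For exact Lipschitz operators, the same algorithm needs $\tilde O(n\epsilon^{-1}+\delta^{-1})$ rounds (Theorem 2).
3. We prove lower bounds that match in both the accuracy and the number of players (Theorem 3 and Corollary 1). The exponents of Tikhonov regularization become necessary only when there are about $1/\epsilon$ players.
4. We show that a single run of the subroutine either finds an approximate equilibrium inside a given convex set or establishes that the set contains no exact equilibrium (Theorem 4).
5. Our main technical tool is the ladder inequality (7). It bounds the nonconvex Nash gap by the regret in a larger monotone problem plus a convex quantity that the algorithm observes.

## 2 The Nash Equilibrium Selection (NES) Problem

### 2.1 Assumptions

All norms are Euclidean.

**Assumption 1 (Monotonicity).** The set $\mathcal X=\prod_i\mathcal X_i\subseteq\mathbb R^d$ is convex and compact, with diameter at most $D$. Each $\ell_i$ is convex and differentiable in $x_i$. The operator $F$ is continuous and monotone, and $H$ is monotone.

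**Assumption 2 (Oracles).** A query at $x\in\mathcal X$ returns vectors $\hat F(x)$ and $\hat H(x)$. Conditionally on the past, their means are $F(x)$ and $H(x)$, and they satisfy $\mathbb E\|\hat F(x)\|^2\le G^2$ and $\mathbb E\|\hat H(x)\|^2\le G_H^2$.

The next assumption is used only where it is mentioned.

**Assumption 3 (Lipschitzness).** The operators $F$ and $H$ are $L$-Lipschitz and $L_H$-Lipschitz, respectively.

**Remarks:** Under Assumption 1, $\mathcal X^\star$ is nonempty and consists of the points $x^\star$ with $\langle F(x^\star),y-x^\star\rangle\ge0$ for all $y\in\mathcal X$ (Facchinei and Pang, 2003). Monotonicity then gives $\mathrm{DG}(x^\star)=0$. Assumption 2 implies $\|F\|\le G$ and $\|H\|\le G_H$.

We take $\epsilon\le GD$ and $\delta\le G_HD$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $GD/\epsilon$, $G_HD/\delta$ and the inverse failure probability.

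### 2.2 An Algorithm for NES

Suppose that a no-regret method is run on $F+\tau H$ until its average regret is $\rho$. The resulting bounds on the equilibrium error and the selection error are about $\tau$ and $\rho/\tau$. Their product is $\rho$, so making both at most $\epsilon$ requires $\rho=\epsilon^2$. This is the source of the quadratic loss.

A bound on such a product is, however, enough to control an incentive to deviate. The gain from descending a convex loss is a sum of terms of the form *slope times distance*, with one term for each dyadic range of slopes. We therefore keep one copy of each player for every range, and let all copies respond to the same profile $x$. A single regret bound will control all the products at once.

### 2.3 Design and Analysis of the Algorithm

**Pre-processing:** We rescale the actions, the losses and $H$ so that $D=G=G_H=1$. This replaces $\epsilon,\delta,L,L_H$ by $\epsilon/(GD)$, $\delta/(G_HD)$, $LD/G$ and $L_HD/G_H$. Theorems are stated in the original units.

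Let $M$ be the least positive integer with $11nM2^{-M}\le\epsilon$, and put $\rho\equiv2^{-M}$. By minimality,

$$M=O(\log(2n/\epsilon)),\qquad 1/\rho\le22nM/\epsilon.\tag{3}$$

#### 2.3.1 Defining the Surrogate Operator

The surrogate problem has the variable $z=(x,(b^m,p^m)_{m\in[M]})$. Here $x\in\mathcal X$ is the profile to be returned, $b^m\in\mathcal X$ lists the actions of the copies at level $m$, and $p^m\in\mathbb R^d$ is a price vector with $\|p^m\|\le2^{-m}$. Let $\mathcal Z$ be the resulting product set. Its squared diameter is at most $1+M+4/3\le4M$.

Let $P_{im}z\equiv(b^m_i,x_{-i})\in\mathcal X$ be the profile in which player $i$ alone is replaced by its copy at level $m$. Each $P_{im}$ is a coordinate projection. Let $S$ be the linear map with blocks

$$(Sz)_x=\sum_mp^m,\qquad(Sz)_{b^m}=-p^m,\qquad(Sz)_{p^m}=b^m-x.$$

This map is skew-symmetric. For a weight $\tau\ge0$, we define

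$$A_\tau(z)\equiv\frac1n\sum_{m=1}^M\sum_{i=1}^nP_{im}^\top F(P_{im}z)+Sz+\tau\,(H(x),0),\tag{4}$$

where the last term acts only on the $x$ block. Each term is monotone, and hence so is $A_\tau$.

Let $\pi$ be a finitely supported distribution on $\mathcal Z$, such as the uniform distribution on the iterates of an online algorithm. We write $\bar z=(\bar x,(\bar b^m,\bar p^m)_m)$ for its mean. Its *surrogate regret* and its *violation* are

$$\mathrm{Reg}_\tau(\pi)\equiv\max_{z'\in\mathcal Z}\mathbb E_{z\sim\pi}\langle A_\tau(z),z-z'\rangle,\qquad V(\pi)\equiv\sum_{m=1}^M2^{-m}\|\bar x-\bar b^m\|.$$

The first quantity is the residual of an accuracy certificate in the sense of Nemirovski et al. (2010). The second can be computed without any oracle call.

We also put $R_\pi(x')\equiv\mathbb E_\pi\langle H(x),x-x'\rangle$. By the convexity of $f$, or by the monotonicity of $H$,

$$\mathrm{Err}(\bar x)\le\sup_{x^\star\in\mathcal X^\star}R_\pi(x^\star).\tag{5}$$

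#### 2.3.2 The Regret Decomposition Inequality

Fix $x'\in\mathcal X$ and vectors $q^m$ with $\|q^m\|\le2^{-m}$. Consider the comparator $z'=(x',(x',q^m)_m)$, which satisfies $P_{im}z'=x'$ for all $i$ and $m$. For every $z\in\mathcal Z$,

$$\langle F(P_{im}z),P_{im}z-x'\rangle\ge-\mathrm{DG}(x'),\qquad\langle Sz,z-z'\rangle=\sum_m\langle q^m,x-b^m\rangle.$$

Substituting these relations into (4), averaging over $\pi$ and maximizing over the $q^m$, we obtain

$$V(\pi)+\tau R_\pi(x')\le\mathrm{Reg}_\tau(\pi)+M\,\mathrm{DG}(x').\tag{6}$$

The last term vanishes when $x'$ is an equilibrium. Inequality (6) has the form of the regret decomposition of Sinha and Vaze (2024) for constrained online learning. In Section 2.3.4 we also use their technique of letting the violation term cancel the surrogate regret.

#### 2.3.3 The Ladder Inequality

We next show that small violation and small surrogate regret together imply a small Nash gap. This holds for every weight $\tau$.

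**Lemma 1.** *If $\mathrm{Reg}_\tau(\pi)\le r$ for some $\tau\ge0$ and $r\in(0,1]$, then*

$$\frac{\mathrm{NG}(\bar x)}n\le3V(\pi)+2^{-M}+r\ln\frac{e(M+1)}r.\tag{7}$$

*Proof.* Define $\phi(b)\equiv\frac1n\sum_i\ell_i(b_i,\bar x_{-i})$ on $\mathcal X$, and let $b^\star$ be a minimizer. Then $\mathrm{NG}(\bar x)/n=\phi(\bar x)-\phi(b^\star)$. Each of the $n$ blocks of $\nabla\phi$ has norm at most $1/n$, so $\|\nabla\phi\|\le1$.

Take any $u^1,\dots,u^M\in\mathcal X$ and put $z'=(\bar x,(u^m,\bar p^m)_m)$. By monotonicity,

$$\langle A_\tau(z'),\bar z-z'\rangle\le\mathbb E_\pi\langle A_\tau(z),z-z'\rangle\le r.$$

Only the $b$ blocks of $\bar z-z'$ are nonzero, and the $b^m$ block of $A_\tau(z')$ equals $\nabla\phi(u^m)-\bar p^m$. Hence

$$\sum_m\langle\nabla\phi(u^m)-\bar p^m,\ \bar b^m-u^m\rangle\le r.\tag{8}$$

We now move each level towards the next one. Put $c^m=\bar b^{m+1}$ for $m<M$ and $c^M=b^\star$. For $\theta\in(0,1]$, define

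$$g(\theta)\equiv\sum_m\big\langle\nabla\phi\big(\bar b^m+\theta(c^m-\bar b^m)\big)-\bar p^m,\ \bar b^m-c^m\big\rangle.$$

Taking $u^m=\bar b^m+\theta(c^m-\bar b^m)$ in (8) gives $g(\theta)\le r/\theta$. We also have $g(\theta)\le\sum_m(1+2^{-m})\le M+1$. When $g$ is integrated, the values of $\phi$ telescope:

$$\phi(\bar b^1)-\phi(b^\star)-\sum_m\langle\bar p^m,\bar b^m-c^m\rangle=\int_0^1g(\theta)\,d\theta\le\int_0^1\min\Big(M+1,\frac r\theta\Big)d\theta=r\ln\frac{e(M+1)}r.$$

Finally, let $d_m=\|\bar x-\bar b^m\|$. Since $\phi$ is $1$-Lipschitz and $\|\bar p^m\|\le2^{-m}$,

$$\phi(\bar x)-\phi(\bar b^1)+\sum_m\langle\bar p^m,\bar b^m-c^m\rangle\le d_1+\sum_{m<M}2^{-m}(d_m+d_{m+1})+2^{-M}\le3V(\pi)+2^{-M}.$$

The last step holds because the coefficient of each $d_m$ is at most $3\cdot2^{-m}$. Adding the last two displays proves (7). $\blacksquare$

#### 2.3.4 Choosing the Weight

Lemma 1 requires the violation to be small. Inequality (6) makes the selection error nonpositive once the violation reaches the surrogate regret. We therefore search for a weight at which these two quantities are comparable, as in the discrepancy principle of Morozov (1966).

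Let $\mathrm{Solve}(\tau)$ be any subroutine that returns a distribution $\pi$ with $\mathrm{Reg}_\tau(\pi)\le\rho$.

> **Algorithm 1: Ladder algorithm for NES**
>
> **Input:** tolerances $\epsilon,\delta$. **Parameters:** $M$ and $\rho$ as in the pre-processing step.
>
> 1. Set $\tau_+=\rho/\delta$ and $\pi_+=\mathrm{Solve}(\tau_+)$. If $V(\pi_+)\le2\rho$, return the mean profile $\bar x$ of $\pi_+$.
> 2. Set $\tau_-=0$ and $\pi_-=\mathrm{Solve}(0)$.
> 3. While $\tau_+-\tau_->\rho$, set $\tau=(\tau_-+\tau_+)/2$ and $\pi=\mathrm{Solve}(\tau)$. If $V(\pi)\le2\rho$, replace $(\tau_-,\pi_-)$ by $(\tau,\pi)$. Otherwise replace $(\tau_+,\pi_+)$ by $(\tau,\pi)$.
> 4. Find a mixture $\pi$ of $\pi_-$ and $\pi_+$ with $V(\pi)=2\rho$, and return its mean profile $\bar x$.

Only the means of the distributions need to be stored. Step 4 solves a known equation in one variable and makes no oracle calls.

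**Proposition 1.** *Algorithm 1 calls $\mathrm{Solve}$ at most $K\equiv\lceil\log_2(1/\delta)\rceil+2$ times, always with $\tau\le\rho/\delta$. If all the calls succeed, it returns an $(\epsilon,\delta)$-solution.*

*Proof.* The first claim is immediate.

**Bounding the selection error:** If the algorithm stops in Step 1, then (5), (6) and $V\ge0$ give $\mathrm{Err}(\bar x)\le\rho/\tau_+=\delta$.

Otherwise, (6) gives $V(\pi_-)\le\rho$ in Step 2. The loop preserves $V(\pi_-)\le2\rho<V(\pi_+)$, so the mixture in Step 4 exists by continuity. The surrogate regret is convex in $\pi$. It is also $1$-Lipschitz in $\tau$, because $\|H\|\le1$ and $D=1$. Since $\tau_+-\tau_-\le\rho$, the mixture satisfies $\mathrm{Reg}_{\tau_+}(\pi)\le2\rho$. For each $x^\star\in\mathcal X^\star$, inequality (6) now gives

$$2\rho+\tau_+R_\pi(x^\star)\le2\rho.$$

As $\tau_+>0$, we conclude from (5) that $\mathrm{Err}(\bar x)\le0$.

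**Bounding the Nash gap:** In both cases, the final distribution has violation and surrogate regret at most $2\rho$. Lemma 1 and the bound $M+1\le2^M$ yield

$$\frac{\mathrm{NG}(\bar x)}n\le7\rho+2\rho\Big(\ln\frac e2+2M\ln2\Big)\le11M\rho\le\frac\epsilon n.\qquad\blacksquare$$

#### 2.3.5 Stochastic Oracles

To estimate $A_\tau(z)$, we draw a single pair $(i,m)$ uniformly from $[n]\times[M]$ and form

$$\hat A=MP_{im}^\top\hat F(P_{im}z)+Sz+\tau(\hat H(x),0).$$

This estimate is unbiased. On $\mathcal Z$ we have $\|Sz\|\le\sqrt{M+2}\le2M$. Minkowski's inequality therefore gives $(\mathbb E\|\hat A\|^2)^{1/2}\le B\equiv3M+\rho/\delta$.

We implement $\mathrm{Solve}$ by projected gradient descent on truncated estimates, and return the uniform distribution on the iterates. Apply Lemma 2 of Appendix A.1 with diameter $\Delta=2\sqrt M$. It shows that each call succeeds with conditional probability at least $1-\beta/K$ after

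$$T=\Big\lceil100M\Big(\frac{3M}\rho+\frac1\delta\Big)^2\ln^2\frac{eK}\beta\Big\rceil$$

steps. A union bound over the calls, together with (3) and Proposition 1, proves our main result.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns an $(\epsilon,\delta)$-solution with probability at least $1-\beta$ after*

$$\tilde O\Big(\frac{n^2G^2D^2}{\epsilon^2}+\frac{G_H^2D^2}{\delta^2}\Big)$$

*steps. Each step uses one sample of $\hat F$, one sample of $\hat H$, and $O(M)$ projections onto $\mathcal X$ or onto a ball.*

#### 2.3.6 Exact Lipschitz Oracles

Now suppose that the oracles are exact and Assumption 3 holds. The map $(x,b)\mapsto(x-b^m)_m$ has norm $\sqrt{M+1}$, and hence so does $S$. Thus $A_\tau$ is Lipschitz with constant

$$\Lambda\equiv ML+\sqrt{M+1}+\rho L_H/\delta.$$

By Lemma 3 of Appendix A.1, $\lceil2M\Lambda/\rho\rceil$ extragradient iterations implement $\mathrm{Solve}$. Each evaluation of $A_\tau$ is one round of simultaneous oracle calls. Using (3) and Proposition 1, we obtain the following result.

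**Theorem 2.** *Under Assumptions 1–3 with exact oracles, Algorithm 1 deterministically returns an $(\epsilon,\delta)$-solution after*

$$\tilde O\Big(\frac{n(LD^2+GD)}\epsilon+\frac{L_HD^2}\delta\Big)$$

*rounds. Each round evaluates $F$ at $nM$ points and $H$ at one point.*

### 2.4 Lower Bounds

The term $\delta^{-2}$ in Theorem 1 is needed even when $F=0$, since NES is then stochastic convex optimization (Nemirovski and Yudin, 1983). The classical bounds do not explain the dependence on $n$.

To obtain it, we construct games in which many players react to one aggregate of their actions. The equilibrium value of the aggregate depends on a hidden equilibrium among the remaining players. A small error in the aggregate gives every reacting player an incentive to deviate, and these incentives add up.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $\epsilon\le2^{-11}$, $\delta\le1/2$ and $\kappa=\min(n,1/\epsilon,1/\delta)$. Consider $n$-player instances with a known linear cost that satisfy Assumptions 1–3 with $D,G,G_H,L,L_H\le10$.*

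1. *Every randomized algorithm that makes at most $c\kappa^2/\epsilon^2$ stochastic oracle calls fails to return an $(\epsilon,\delta)$-solution with probability at least $0.9$ on some instance.*
2. *For any $Q\ge1$, every deterministic algorithm that uses at most $c\kappa/\epsilon$ rounds of at most $Q$ exact calls each fails on some instance.*

The proof is in Appendix A.2. For $\delta=\epsilon$ and $n\le1/\epsilon$, it matches Theorems 1 and 2. For larger $n$, it is matched by Tikhonov regularization, as we verify in Appendix A.3.

**Corollary 1.** *Let $n\ge3$, $\delta=\epsilon\le2^{-11}$ and $\kappa=\min(n,1/\epsilon)$. Over all dimensions and all instances that satisfy Assumptions 1–3 with constants at most $10$, the stochastic oracle complexity of NES is $\tilde\Theta(\kappa^2/\epsilon^2)$. Its deterministic round complexity with exact oracles is $\tilde\Theta(\kappa/\epsilon)$.*

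## 3 The Constrained Equilibrium Problem

We now consider a variant without a cost function. The designer specifies a nonempty closed convex set $\mathcal C\subseteq\mathcal X$, such as a joint budget or a fairness requirement, and the output must lie in $\mathcal C$ exactly. The players may still deviate to any of their actions. We do not assume that $\mathcal C$ contains an equilibrium, and we put $\gamma_{\mathcal C}\equiv\min_{x\in\mathcal C}\mathrm{DG}(x)$.

**The algorithm:** Restrict the $x$ block of $\mathcal Z$ to $\mathcal C$, leave the other blocks unchanged, and call $\mathrm{Solve}(0)$ once. The subroutine is tuned with $H=0$ and $\delta=1$.

The proof of Lemma 1 uses only comparators whose $x$ block is $\bar x$, so (7) remains valid. Inequality (6) remains valid for $x'\in\mathcal C$ and gives $V(\pi)\le\rho+M\gamma_{\mathcal C}$. Substituting into (7) with $r=\rho$ proves the following result.

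**Theorem 4.** *Under the assumptions and within the budget of Theorem 1 or Theorem 2, without the terms involving $\delta$, the algorithm returns a point $\bar x\in\mathcal C$. With the success probability of the respective theorem, the following hold.*

1. *$\mathrm{NG}(\bar x)\le\epsilon+3nM\gamma_{\mathcal C}$.*
2. *If the observed violation satisfies $V(\pi)\le\rho$, then $\mathrm{NG}(\bar x)\le\epsilon$. Otherwise $\mathcal C$ contains no Nash equilibrium.*

## 4 Conclusion

For any fixed number of players, selecting an approximate Nash equilibrium of a monotone game costs the same as finding one, up to logarithmic factors. We also determined how the stochastic oracle complexity and the deterministic round complexity grow with the number of players.

Two questions remain. For $\delta=\epsilon$ and $n\le1/\epsilon$, the total number of exact oracle calls lies between $\Omega(n/\epsilon)$ and $\tilde O(n^2/\epsilon)$. The dependence on $n$ may also improve if the sum in (1) is replaced by a maximum, to which our upper bounds apply but our lower bounds do not.

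## A Appendix

### A.1 Preliminaries on the No-Regret Subroutines

Let $\mathcal Z$ be a compact convex set of diameter at most $\Delta$, let $\Pi$ be the projection onto it, and let $A$ be an operator on $\mathcal Z$. The two lemmas below are standard, and we prove them in the form that we need. The first combines truncation (cf. Nazin et al., 2019) with the auxiliary sequence of Nemirovski et al. (2009). The second is due to Nemirovski (2004). We write $\mathbb E_t$ for expectation given the history before step $t$.

**Lemma 2.** *Suppose that $\mathbb E_tg_t=A(z_t)$ and $\mathbb E_t\|g_t\|^2\le B^2$. Put $\tilde g_t=g_t\mathbf 1\{\|g_t\|\le B\sqrt T\}$, $\eta=\Delta/(B\sqrt T)$ and $z_{t+1}=\Pi(z_t-\eta\tilde g_t)$. With probability at least $1-\beta$,*

$$\max_{z'\in\mathcal Z}\frac1T\sum_{t=1}^T\langle A(z_t),z_t-z'\rangle\le\frac{5B\Delta\ln(e/\beta)}{\sqrt T}.$$

*Proof.* Let $\xi_t=\mathbb E_t\tilde g_t-\tilde g_t$. The bias caused by truncation satisfies

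$$\|A(z_t)-\tilde g_t-\xi_t\|\le\frac{\mathbb E_t\|g_t\|^2}{B\sqrt T}\le\frac B{\sqrt T}.$$

Define $w_1=z_1$ and $w_{t+1}=\Pi(w_t-\eta\xi_t)$. Expanding squared distances to $z'$ and telescoping gives

$$\sum_t\langle\tilde g_t,z_t-z'\rangle\le\frac{\Delta^2}{2\eta}+\frac\eta2\sum_t\|\tilde g_t\|^2,\qquad\sum_t\langle\xi_t,w_t-z'\rangle\le\frac{\Delta^2}{2\eta}+\frac\eta2\sum_t\|\xi_t\|^2.$$

Consequently, for all $z'\in\mathcal Z$,

$$\sum_t\langle A(z_t),z_t-z'\rangle\le B\Delta\sqrt T\Big(2+\sum_tY_t\Big),\qquad Y_t\equiv\frac{\|\tilde g_t\|^2+\|\xi_t\|^2}{2B^2T}+\frac{\langle\xi_t,z_t-w_t\rangle}{B\Delta\sqrt T}.$$

The first term of $Y_t$ lies in $[0,5/2]$ and has conditional mean at most $1/T$. The second lies in $[-2,2]$, has conditional mean zero, and has conditional second moment at most $1/T$. Hence $Y_t\le5$, $\mathbb E_tY_t\le1/T$ and $\mathbb E_tY_t^2\le7/T$.

Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb E_te^{Y_t/5}\le e^{1/(2T)}$. By Markov's inequality, $\sum_tY_t\le5/2+5\ln(1/\beta)$ with probability at least $1-\beta$. $\blacksquare$

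**Lemma 3.** *Let $A$ be $\Lambda$-Lipschitz and put $\eta=1/\Lambda$. The iterates $w_t=\Pi(z_t-\eta A(z_t))$ and $z_{t+1}=\Pi(z_t-\eta A(w_t))$ satisfy*

$$\max_{z'\in\mathcal Z}\frac1T\sum_{t=1}^T\langle A(w_t),w_t-z'\rangle\le\frac{\Lambda\Delta^2}{2T}.$$

*Proof.* The optimality conditions of the two projections and the Lipschitz bound give

$$\begin{aligned}
2\eta\langle A(w_t),z_{t+1}-z'\rangle&\le\|z_t-z'\|^2-\|z_{t+1}-z'\|^2-\|z_t-z_{t+1}\|^2,\\
2\eta\langle A(z_t),w_t-z_{t+1}\rangle&\le\|z_t-z_{t+1}\|^2-\|w_t-z_{t+1}\|^2-\|z_t-w_t\|^2,\\
2\eta\langle A(w_t)-A(z_t),w_t-z_{t+1}\rangle&\le\|w_t-z_{t+1}\|^2+\|z_t-w_t\|^2.
\end{aligned}$$

Add the three lines and sum over $t$. $\blacksquare$

### A.2 Proof of Theorem 3

**Parameters:** Put

$$k=\min\Big(n-2,\Big\lfloor\frac1{32\epsilon}\Big\rfloor,\Big\lfloor\frac1{2\delta}\Big\rfloor\Big),\qquad a=32k\epsilon,\qquad\mu=\frac{9a}{k^2}=\frac{288\epsilon}k.$$

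Then $k\ge\max(1,\kappa/64)$, $a\le1$ and $\mu\le1/4$.

**The game:** We start from a *core game* with at most two players and joint action $y$. Its operator $F_0$ is $\mu$-strongly monotone and vanishes at a feasible point $y^\star$. We also fix a unit vector $v$ with $\langle v,y^\star\rangle\ge1/3$. Both will be specified below. Define the $6$-Lipschitz function

$$\psi(y)=\min\big(1,\max(0,6\langle v,y\rangle-1)\big).$$

It equals $1$ at $y^\star$ and vanishes whenever $\langle v,y\rangle\le1/6$.

We add $k$ *followers* with scalar actions $w_j\in[-k^{-1/2},k^{-1/2}]$. Their aggregate is $s=k^{-1/2}\sum_jw_j\in[-1,1]$, and each of them has the loss

$$\frac a2\Big(s-\frac{\psi(y)}k\Big)^2.$$

Any remaining players have a single action. The designer's cost is $f=-s$.

**Monotonicity:** For two profiles, let $\Delta y,\Delta s,\Delta\psi$ be the differences of the corresponding quantities. Then

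$$\langle F(x)-F(x'),x-x'\rangle\ge\mu\|\Delta y\|^2+a\Big(\Delta s-\frac{\Delta\psi}k\Big)\Delta s\ge\mu\|\Delta y\|^2-\frac{a(\Delta\psi)^2}{4k^2}\ge0.$$

The followers' block of $F$ has norm at most $2$ and is $7$-Lipschitz. In both core games below, each core player acts in a unit ball, $F_0$ is $2$-Lipschitz, and the core oracle has norm at most $4$. All constants in Assumptions 1–3 are therefore at most $10$.

**Every $(\epsilon,\delta)$-solution has $\langle v,y\rangle>1/6$:** The profile with $y=y^\star$ and $w_j=k^{-3/2}$ has $s=1/k$ and $F=0$, so it is an equilibrium. Any profile with $s<1/(2k)$ thus has $\mathrm{Err}>1/(2k)\ge\delta$.

Now suppose that $s\ge1/(2k)$ and $\langle v,y\rangle\le1/6$. Each follower's loss is $as^2/2$. Follower $j$ can lower $s$ by any amount up to

$$u_j=k^{-1/2}(w_j+k^{-1/2})\in[0,2/k],$$

and $\sum_ju_j=s+1\ge1$. Lowering $s$ by $u_j/4\le s$ reduces this follower's loss by at least $asu_j/8$. Summing over the followers gives

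$$\mathrm{NG}\ge\frac{as}8\ge\frac a{16k}=2\epsilon.$$

This proves the claim. It remains to hide $v$ from the algorithm.

**Part 1 (stochastic oracles):** Draw $v$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. The core has one player, who acts in the unit ball of $\mathbb R^{d_0}$ and has the loss $\frac\mu2\|y-v\|^2$. Thus $y^\star=v$.

On call $t$, the oracle returns the followers' block exactly and returns $\mu y-\xi_t$ for the core. The coordinates of $\xi_1,\xi_2,\dots$ are independent given $v$. Each equals the corresponding coordinate of $v$ with probability $(1+\mu)/2$, and its negative otherwise. Hence $\mathbb E[\xi_t\mid v]=\mu v$, and the oracle is unbiased.

Suppose that the algorithm makes $T\le1/(144\mu^2)$ calls. Consider the *blind run*, in which the oracle's answers are computed with $\psi$ replaced by zero. Let $y_1,\dots,y_T$ be the core parts of its queries, and let $y_{T+1}$ be the core part of its output. They depend only on $\xi_1,\dots,\xi_T$ and the algorithm's internal randomness.

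Let $E$ be the event that $\langle v,y_t\rangle>1/6$ for some $t\le T+1$. Outside $E$, induction on $t$ shows that the true run coincides with the blind run, and so the algorithm fails.

Let $\mathbb P_0$ be the law under which the $\xi_t$ are uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ and independent of $v$. Hoeffding's inequality gives $\mathbb P_0(E)\le(T+1)e^{-d_0/72}$. The likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment $(1+\mu^2)^{d_0T}\le e^{d_0/144}$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality,

$$\mathbb P(E)\le\sqrt{T+1}\;e^{-d_0/288}.$$

This is at most $0.1$ for a suitable $d_0=O(\log(1/\epsilon))$. Hence, for some fixed $v$, the algorithm fails with probability at least $0.9$. Finally, $1/(144\mu^2)=\Omega(\kappa^2/\epsilon^2)$.

**Part 2 (exact oracles):** We use a chain with a resisting oracle, a technique of Nemirovski and Yudin (1983). Put $J=\lfloor1/(4\mu)\rfloor=\Omega(\kappa/\epsilon)$. The core has two players, each acting in a unit ball of dimension $(Q+2)(J+1)$.

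Let $v_1,\dots,v_{2J}$ be orthonormal vectors, with the odd-indexed ones in the first player's space and the even-indexed ones in the second player's space. Define

$$F_0(y)=y-\frac{v_1}{\sqrt{2J}}-(1-\mu)\sum_{j=2}^{2J}\langle v_{j-1},y\rangle v_j,\qquad v=\frac1{\sqrt J}\sum_{j=J+1}^{2J}v_j.$$

Each player's block of $F_0$ is that player's action minus a vector depending only on the opponent's action. It is therefore the gradient of a convex quadratic loss. The sum in $F_0$ is a linear map of norm at most one, so $F_0$ is $\mu$-strongly monotone and $2$-Lipschitz. It vanishes at

$$y^\star=\frac1{\sqrt{2J}}\sum_{j=1}^{2J}(1-\mu)^{j-1}v_j.$$

We have $\|y^\star\|\le1$. Since $(1-\mu)^{2J}\ge1/2$, we also have $\langle v,y^\star\rangle\ge1/(2\sqrt2)>1/3$.

Consider an algorithm that uses $J$ rounds. Once it has submitted the queries of round $t$, we choose $v_t$ in the appropriate space, orthogonal to $v_1,\dots,v_{t-1}$ and to all queries so far. At the end, we choose $v_{J+1},\dots,v_{2J}$ in the same way, orthogonal also to the output. The dimension is large enough for these choices.

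A query in round $t$ is then orthogonal to every $v_j$ with $j\ge t$. At such a query $\psi=0$, and $F_0$ depends only on $v_1,\dots,v_t$. Each answer can thus be given when it is requested and is consistent with the final game. The output satisfies $\langle v,y\rangle=0$, so it is not an $(\epsilon,\delta)$-solution. $\blacksquare$

### A.3 Proof of Corollary 1

Only the upper bounds for $n>1/\epsilon$ remain. We work in the pre-processed units and put $\alpha=\epsilon/(L+2)$. Apply Lemma 2 or Lemma 3 to the operator $F+\alpha H$ on $\mathcal X$ until the average regret is at most $\alpha^2$. This takes $\tilde O(\epsilon^{-4})$ stochastic calls or $O(\epsilon^{-2})$ exact calls. Let $\bar x$ be the mean of the iterates to which the regret bound refers.

**Bounding the selection error:** For $x^\star\in\mathcal X^\star$, we have $\langle F(x),x-x^\star\rangle\ge0$ for every $x\in\mathcal X$. Using $x^\star$ as the comparator and applying (5) gives $\mathrm{Err}(\bar x)\le\alpha\le\epsilon$.

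**Bounding the Nash gap:** Fix $u\in\mathcal X$ and put $y=\bar x+\alpha(u-\bar x)$. Monotonicity gives $\langle F(y)+\alpha H(y),\bar x-y\rangle\le\alpha^2$, and hence $\langle F(y),\bar x-u\rangle\le2\alpha$. Since $\|F(y)-F(\bar x)\|\le L\alpha$ and each loss is convex in its player's action,

$$\mathrm{NG}(\bar x)\le\max_{u\in\mathcal X}\langle F(\bar x),\bar x-u\rangle\le(L+2)\alpha=\epsilon.\qquad\blacksquare$$
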